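\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fF}{\mathfrak{F}}

\begin{document}

\title{A Short Proof of a Corrected Steady-State Theorem for
Partial Diffusion Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vahidpour \emph{et al.} state that the partial diffusion Kalman
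filter (PDKF), applied to a stable time-invariant model with
convergent local Riccati recursions, is asymptotically unbiased
and has a steady-state mean-square deviation (MSD) given by a
closed-form expression. We show that the MSD statement is false
as printed, and give a short proof of a corrected one. Under the
original assumptions, the filter is unbiased at every instant.
If the matrix inverted in the corrected expression is
nonsingular, then the MSD is either unbounded or converges to
that expression. For sequential entry selection, there is one
limit for each phase of the schedule. The proof consists of one
covariance identity and one elementary lemma, and needs no
condition on a spectral radius. Exact two-node examples show
that none of the corrections can be omitted.
\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, Kalman filtering, mean-square deviation,
partial diffusion.
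\end{IEEEkeywords}

\section{Introduction}

We study a network of sensors that track the state of a linear
system. In the diffusion Kalman filter of Cattivelli and Sayed
\cite{CS}, every node performs a measurement update and averages
the result with those of its neighbors. Partial diffusion,
introduced for least mean-square estimation by Arablouei
\emph{et al.} \cite{AWHD}, saves bandwidth by sending only some
entries of each estimate. Vahidpour \emph{et al.} \cite{V}
combined the two ideas in the PDKF. Their main result
\cite[Lemma~1]{V} asserts asymptotic unbiasedness and a formula
for the steady-state network MSD.

The argument in \cite{V} introduces an arbitrary weighting
matrix, derives a weighted variance relation, vectorizes its
three terms separately, and passes to the limit. Convergence is
not proved there, and two matrices are interchanged along the
way. The same method had been used for partial diffusion
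recursive least squares \cite{RLS}. In that setting the local
error matrix is approximated by a scalar multiple of the
identity, so it commutes with the combination step and its
stability survives that step. Both properties can fail for the
PDKF. A journal article on the PDKF appeared later \cite{VJ}. We
have not examined its text, and our comments and equation
numbers refer to \cite{V} only.

The closest earlier approach to ours is that of \cite{CS}, which
treats full diffusion through a Lyapunov equation for the error
covariance. Covariance recursions are also standard for systems
with random coefficients, where convergence is normally deduced
from a spectral radius below one; see \cite{CFM} and, recently,
\cite[Corollary~1]{MPHF}. We use the same recursion. To pass to
the limit we combine two classical ideas: invariance of limit
sets \cite{LaSalle}, and summation of the iterates of a positive
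operator, as in \cite{Schneider}. Both are proved below in the
form needed.

Since the MSD assertion of \cite[Lemma~1]{V} is false, it cannot
be proved as printed. Under the assumptions of that paper, we
establish the following.
\begin{enumerate}[(i)]
\item The mean assertion holds in full. In fact, the mean error
is zero at all times.
\item For stochastic selection, the MSD formula holds with two
factors interchanged, provided that the MSD is bounded and the
inverse in the formula exists. These provisos say no more than
is needed for the asserted equality of finite numbers to make
sense.
\item For sequential selection, the analogous result holds,
under the same two provisos, along each phase of the schedule.
\item The interchange, the two provisos and the separation into
phases are all necessary. In particular, partial diffusion can
make the MSD diverge for a stable system on which both full
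diffusion and no diffusion succeed.
\end{enumerate}

Section~\ref{sec:alg} recalls the algorithm.
Section~\ref{sec:perf} contains the proof, followed by
conditions that guarantee the provisos. Section~\ref{sec:ex}
gives the examples, and Section~\ref{sec:end} concludes.

\textit{Notation}: Matrices are real. We write $X\succeq0$ for a
symmetric positive semidefinite matrix, $\rho$ for the spectral
radius, $\otimes$ for the Kronecker product, and $\one$ for a
vector of ones. The operator $\vect$ stacks columns, $\col$
stacks blocks, and $\diag$ forms a block-diagonal matrix.

\section{Algorithm Description}\label{sec:alg}

\subsection{Data Model}
A state $x_i\in\mathbb{R}^M$ is observed by nodes
$k=1,\dots,N$ according to
\[
x_{i+1}=Fx_i+Gn_i,\qquad y_{k,i}=H_kx_i+v_{k,i}.
\]
The model is time-invariant, as in \cite[Assumption~2]{V}.

\begin{assumption}\label{as:1}
The vectors $x_0$, $n_i$ and $v_{k,i}$ have zero mean and are
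pairwise uncorrelated. Their covariances are $\Pi_0\succ0$,
$Q\succeq0$ and $R_k\succ0$, respectively.
\end{assumption}

\subsection{PDKF Algorithm}
Node $k$ starts from $\hat x_{k,0|-1}=0$ and
$P_{k,0|-1}=\Pi_0$. At time $i$ it computes
\begin{align*}
K_{k,i}&=P_{k,i|i-1}H_k^T(R_k+H_kP_{k,i|i-1}H_k^T)^{-1},\\
\psi_{k,i}&=\hat x_{k,i|i-1}+K_{k,i}(y_{k,i}-H_k\hat x_{k,i|i-1}),\\
P_{k,i|i}&=(I-K_{k,i}H_k)P_{k,i|i-1},\\
\hat x_{k,i|i}&=\psi_{k,i}
 +\sum_{l\ne k}c_{lk}T_{l,i}(\psi_{l,i}-\psi_{k,i}),\\
\hat x_{k,i+1|i}&=F\hat x_{k,i|i},\\
P_{k,i+1|i}&=FP_{k,i|i}F^T+GQG^T.
\end{align*}
The weights $c_{lk}\ge0$ satisfy $\sum_lc_{lk}=1$ and vanish
unless $l$ is a neighbor of $k$ or $l=k$. The diagonal $0$--$1$
matrix $T_{l,i}$ marks the entries sent by node $l$. The gain is
the Kalman gain used in \cite[Eq.~(11)]{V}, and it is
deterministic.

\subsection{Entry Selection Method}
The $M$ entries are partitioned into $\lceil M/L\rceil$ sets of
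size at most $L$. In the \emph{sequential} scheme, all nodes
cycle through these sets together, and we put
$d=\lceil M/L\rceil$. In the \emph{stochastic} scheme, the sets
are drawn at random, independently of the data and i.i.d.\ over
time, and we put $d=1$. The nodes may share a draw or draw
separately. For $L=0$ we take $T_{l,i}=0$ and $d=1$.

We use only that the selections are independent over time, are
independent of $x_0$ and the noises, and have a law of period
$d$.

\section{Performance Analysis}\label{sec:perf}

\subsection{Network Update Equation}
Put $e_i=\col\{x_i-\hat x_{k,i|i}\}$ and $Z_i=\E[e_ie_i^T]$. The
network MSD at time $i$ is $\MSD_i=\frac1N\tr Z_i$.

Let $\cB_i$ be the matrix of the combination step. Its $(k,l)$
block is $c_{lk}T_{l,i}$ for $l\ne k$, and its $(k,k)$ block is
$I-\sum_{l\ne k}c_{lk}T_{l,i}$. It fixes $\one\otimes x_i$, so
subtracting the estimates from the state gives
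\begin{equation}\label{eq:err}
e_i=\cB_i(\cF_ie_{i-1}+u_i),\qquad i\ge1,
\end{equation}
where
\begin{align*}
\cF_i&=\diag\{(I-K_{k,i}H_k)F\},\\
u_i&=\col\{(I-K_{k,i}H_k)Gn_{i-1}-K_{k,i}v_{k,i}\},\\
e_0&=\cB_0\col\{(I-K_{k,0}H_k)x_0-K_{k,0}v_{k,0}\}.
\end{align*}

\subsection{Assumptions}
The remaining hypotheses of \cite{V} are as follows.

\begin{assumption}\label{as:2}
We have $\rho(F)<1$, and $P_{k,i|i-1}$ and $P_{k,i|i}$ converge
for each $k$.
\end{assumption}

It follows that $K_{k,i}\to K_k$, $\cF_i\to\cF$ and
$W_i:=\E[u_iu_i^T]\to W$, where
\[
W=\mathcal G(\one\one^T\otimes Q)\mathcal G^T
 +\diag\{K_kR_kK_k^T\}
\]
and $\mathcal G=\diag\{(I-K_kH_k)G\}$. In the notation of
\cite{V}, $W=\mathcal L+\mathcal K$.\footnote{With
$P_k=\lim_iP_{k,i|i}$ we have $K_k=P_kH_k^TR_k^{-1}$. Thus
$\cF$ and $\mathcal G$ are the matrices of \cite{V}, once
$S_k$ there is read as $H_k^TR_k^{-1}H_k$. This reading is
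required for its error recursion to hold.}

\subsection{Mean Performance}
Given the selections, $e_i$ is a linear function of $x_0$, the
$n_j$ with $j<i$, and the $v_{k,j}$ with $j\le i$. These vectors
have zero mean and are independent of the selections. Hence
\begin{equation}\label{eq:mean}
\E e_i=0\qquad\text{for all } i\ge0.
\end{equation}

\subsection{Mean-Square Performance}\label{sec:ms}
The same observation gives $\E[e_{i-1}u_i^T]=0$. Since $\cB_i$
is independent of $(e_{i-1},u_i)$, equation \eqref{eq:err}
yields
\begin{equation}\label{eq:cov}
Z_i=\E\big[\cB_i(\cF_iZ_{i-1}\cF_i^T+W_i)\cB_i^T\big].
\end{equation}
The following lemma lets us take the limit in \eqref{eq:cov}.

\begin{lemma}\label{lem}
Let $\cT$ be a linear map on square matrices of a fixed size
that preserves positive semidefiniteness, with $I-\cT$
invertible, and let $V\succeq0$. If $X_m\succeq0$ is a bounded
sequence and $X_{m+1}-\cT X_m\to V$, then
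$X_m\to(I-\cT)^{-1}V$.
\end{lemma}

\begin{proof}
Put $\Phi(X)=\cT X+V$, and let $\Lambda$ be the nonempty compact
set of limit points of $(X_m)$. The sequences $(X_{m+1})$ and
$(\Phi(X_m))$ have the same limit points, so
$\Phi(\Lambda)=\Lambda$.

For $X\in\Lambda$ we have
$0\preceq\cT^jX\preceq\Phi^j(X)\in\Lambda$. Therefore the sums
\[
X+\cT X+\dots+\cT^{j-1}X=(I-\cT)^{-1}(X-\cT^jX)
\]
are bounded in $j$. Their terms are positive semidefinite, so
taking traces shows that $\cT^jX\to0$. This convergence is
uniform on $\Lambda$, because $\Lambda$ is bounded and contains
a finite basis of its span. Consequently
\[
\diam\Lambda=\diam\Phi^j(\Lambda)=\diam\cT^j(\Lambda)\to0 .
\]
So $\Lambda$ is a single point, and that point is fixed by
$\Phi$.
\end{proof}

Let $\Phi_i(X)=\E[\cB_i(\cF X\cF^T+W)\cB_i^T]$, which has period
$d$ in $i$. Fix a phase $r\in\{0,\dots,d-1\}$, and define the
linear map $\cT_r$ and the matrix $V_r$ by
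\begin{equation}\label{eq:T}
\Phi_{r+d}\circ\dots\circ\Phi_{r+1}(X)=\cT_rX+V_r .
\end{equation}
Then $\cT_r$ preserves positive semidefiniteness, and
$V_r\succeq0$. Put $X_m=Z_{r+md}$. Applying \eqref{eq:cov} $d$
times gives
\begin{equation}\label{eq:per}
X_{m+1}=\cT_{r,m}X_m+V_{r,m},
\end{equation}
with $\cT_{r,m}\to\cT_r$ and $V_{r,m}\to V_r$. If the MSD is
bounded, so is $X_m$, and hence $X_{m+1}-\cT_rX_m\to V_r$. If
also $I-\cT_r$ is invertible, Lemma~\ref{lem} gives
$X_m\to(I-\cT_r)^{-1}V_r$.

For $d=1$, put $\fF=\cF^T\otimes\cF^T$ and
$\fB=\E[\cB_i^T\otimes\cB_i^T]$. The identity
$\vect^T(AXA^T)=\vect^T(X)(A^T\otimes A^T)$ gives
\[
\vect^T(\cT_0X)=\vect^T(X)\,\fF\fB,\quad
\vect^T(V_0)=\vect^T(W)\,\fB .
\]
Taking the trace of the limit, we have proved the following.

\begin{theorem}\label{thm}
Under Assumptions \ref{as:1} and \ref{as:2}, the PDKF is
unbiased at every instant. If the sequence $\MSD_i$ is bounded
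and $I-\cT_r$ is invertible, then
\begin{equation}\label{eq:main}
\lim_{m\to\infty}\MSD_{r+md}
 =\frac1N\tr\big[(I-\cT_r)^{-1}V_r\big].
\end{equation}
In particular, for the stochastic scheme, if $\MSD_i$ is bounded
and $I-\fF\fB$ is invertible, then
\begin{equation}\label{eq:stoch}
\lim_{i\to\infty}\MSD_i
 =\frac1N\vect^T(W)\,\fB\,(I-\fF\fB)^{-1}\vect(I).
\end{equation}
\end{theorem}

\begin{remark}
The expression in \cite[Eq.~(30)]{V} is
\begin{equation}\label{eq:printed}
\frac1N\vect^T(W)\,\fB\,(I-\fB\fF)^{-1}\vect(I).
\end{equation}
The discrepancy begins in \cite[Eq.~(20)]{V}, where
$\cF_i\cB_i$ replaces $\cB_i\cF_i$. Since
$\det(I-\fF\fB)=\det(I-\fB\fF)$, the inverses in
\eqref{eq:stoch} and \eqref{eq:printed} exist in the same cases.
Also, an MSD with a finite limit is bounded. So
\eqref{eq:stoch} holds for the stochastic scheme whenever a
finite steady-state MSD exists and \eqref{eq:printed} is
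defined.
\end{remark}

\begin{remark}
For the sequential scheme, \eqref{eq:T} reads
$\cT_rX=A_rXA_r^T$ and $V_r=\sum_{j=1}^dU_jWU_j^T$, where
\begin{align*}
A_r&=(\cB_{r+d}\cF)\cdots(\cB_{r+1}\cF),\\
U_j&=(\cB_{r+d}\cF)\cdots(\cB_{r+j+1}\cF)\,\cB_{r+j}
\end{align*}
and $U_d=\cB_{r+d}$. The limit \eqref{eq:main} is then
$\frac1N\vect^T(V_r)(I-A_r^T\otimes A_r^T)^{-1}\vect(I)$.
\end{remark}

\begin{remark}
The proof does not use $\rho(F)<1$. Of Assumption~\ref{as:2}, it
needs only the convergence of the gains.
\end{remark}

\subsection{Stability Conditions}
The proof of Theorem~\ref{thm} is complete. We add criteria for
checking its two provisos from the model. Here
$\|\cdot\|_\infty$ is the maximum absolute row sum.

\begin{proposition}\label{prop}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and fix $r$.
\begin{enumerate}[(i)]
\item If $\rho(\cT_r)<1$, both provisos hold.
\item If $W\succ0$ and the MSD is bounded, then
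$\rho(\cT_r)<1$.
\item If $\|\cF\|_\infty<1$, then $\rho(\cT_r)<1$ for all
weights, all $L$ and both schemes. This is always the case when
$M=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Invertibility is clear. Choose a norm in which
$\|\cT_r\|<q<1$. By \eqref{eq:per},
$\|X_{m+1}\|\le q\|X_m\|+c$ for some $c$ and all large $m$, so
$X_m$ is bounded. By \eqref{eq:cov}, the other phases are
bounded too.

(ii) The identity $\Phi(\Lambda)=\Lambda$ in Lemma~\ref{lem}
uses only boundedness. For $X\in\Lambda$ it gives
$\sum_{t<j}\cT_r^tV_r\preceq\Phi^j(X)\in\Lambda$, so
$\cT_r^tV_r\to0$. With $\cB=\cB_{r+d}$, we have
$V_r\succeq\E[\cB W\cB^T]$ and $\cT_r(I)=\E[\cB Y\cB^T]$ for a
fixed $Y\succeq0$. As $W\succ0$, it follows that
$\cT_r(I)\preceq cV_r$ for some $c$, and so $\cT_r^t(I)\to0$.
Finally, $\cT_r^tX=\E[AXA^T]$, where $A$ is a product of $td$
factors $\cB_i\cF$. In the spectral norm this gives
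$\|\cT_r^tX\|\le\|X\|\tr\cT_r^t(I)\to0$ for every $X$.

(iii) Each $\cB_i$ is nonnegative with unit row sums, so
$\|\cB_i\cF\|_\infty\le\|\cF\|_\infty$. Thus $\cT_r$ multiplies
the largest absolute entry of a matrix by at most
$\|\cF\|_\infty^{2d}$. If $M=1$, then $0<1-K_kH_k\le1$, so
$\|\cF\|_\infty\le|F|<1$.
\end{proof}

\section{Examples}\label{sec:ex}
All examples have $N=2$, $c_{lk}=\frac12$, $L=1$, $G=I$, and
scalar measurements with $R_k=1$. All satisfy Assumptions
\ref{as:1} and \ref{as:2}.

\subsection{The Order of the Factors Matters}
Take $M=1$, $F=\frac12$, $H_1=0$, $H_2=1$, $Q=\frac78$ and
$\Pi_0=1$. Then $P_{1,i|i-1}\to\frac76$ and $P_{2,i|i-1}=1$, so
the gains are $0$ and $\frac12$. Also
$\cB_i=\cB=\frac12\one\one^T$ and
$\cF=\diag\{\frac12,\frac14\}$. The two nodes have the same
error $\xi_i$, and
\[
\xi_i=\tfrac38\xi_{i-1}+\tfrac34n_{i-1}-\tfrac14v_{2,i}.
\]
The driving noise has variance $\omega=\frac{71}{128}$. The
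steady-state MSD is therefore
$\omega/(1-\frac9{64})=\frac{64}{55}\omega$.

To evaluate \eqref{eq:printed}, expand the inverse as a
geometric series. We start from $\cB W\cB=\omega\one\one^T$ and
repeatedly apply $X\mapsto\cF\cB X\cB\cF$. With
$f=(\frac12,\frac14)^T$, this map sends $\one\one^T$ to $ff^T$,
and $ff^T$ to $\frac9{64}ff^T$. Hence \eqref{eq:printed} equals
\[
\frac\omega2\Big(2+\frac5{16}\cdot\frac{64}{55}\Big)
 =\frac{65}{55}\,\omega\ne\frac{64}{55}\,\omega .
\]

\subsection{The MSD Can Diverge}\label{sec:div}
Take $M=2$, $p=(1,1)^T$, $h=(1,-1)^T$, and, for $a>0$,
\[
F=a\,ph^T,\qquad H_k=h^T,\qquad Q=\Pi_0=I .
\]
Since $h^Tp=0$, we have $F^2=0$ and $h^TF=0$. It follows that
$P_{k,i|i-1}h=h$ and $K_{k,i}=h/3$ for all $i$, and that
$P_{k,i|i-1}=I+\frac23a^2pp^T$ for $i\ge1$. Moreover,
$\cF_i=I\otimes F$.

Let $\delta_i$ be the error of node 1 minus that of node 2, and
put $D_i=I-\frac12(T_{1,i}+T_{2,i})$. By \eqref{eq:err},
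\[
\delta_i=D_i\big(F\delta_{i-1}-\tfrac13h(v_{1,i}-v_{2,i})\big).
\]
Here $h^TD_ih=1$. The number $\varepsilon_i=h^TD_ip$ is $\pm1$
if the nodes send the same entry, and $0$ otherwise. So
$z_i=h^T\delta_i$ satisfies
\[
z_i=a\varepsilon_iz_{i-1}-\tfrac13(v_{1,i}-v_{2,i}),\quad
\E z_i^2=\theta a^2\,\E z_{i-1}^2+\tfrac29,
\]
where $\theta=\E\varepsilon_i^2$. We have $\theta=1$ for the
sequential scheme or a shared draw, and $\theta=\frac12$ for
separate uniform draws. Since
\[
\MSD_i\ge\tfrac14\E\|\delta_i\|^2\ge\tfrac18\E z_i^2,
\]
the MSD grows exponentially in all these cases when $a\ge2$.

The map $\cT_r$ is proportional to $a^{2d}$, so $I-\cT_r$ is
invertible for all but finitely many $a$. Thus boundedness does
not follow from the other hypotheses of Theorem~\ref{thm}.

With $L=0$ or $L=2$ instead, $\cB_i=C\otimes I$ for a fixed
matrix $C$. Then $(\cB_i\cF)^2=0$, and the MSD converges. The
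divergence is caused by sharing only part of the estimate.

\subsection{The Inverse Need Not Exist}
In the preceding example, set $H_k=0$. The estimates remain
zero, and $\MSD_i=\tr(I+FF^T)$ for $i\ge1$. The matrix $\cF$ is
unchanged. For $g=\col\{h,-h\}$ we have
$g^T\cB_i\cF=a\varepsilon_ig^T$, whence
\[
g^T(\cT_rX)g=(\theta a^2)^d\,g^TXg\quad\text{for all }X.
\]
So $(\theta a^2)^d$ is an eigenvalue of $\cT_r$. When
$\theta a^2=1$, the MSD is bounded but $I-\cT_r$ is singular.
For all but finitely many larger $a$, Theorem~\ref{thm} applies
even though $\rho(\cT_r)>1$.

\subsection{Sequential Selection Need Not Have a Single Limit}
Take $M=2$, $F=0$, $H_k=(1,0)$ and $Q=\Pi_0=I$. The gain is
$(\frac12,0)^T$. Before combination, the error at node $k$ is
\[
\big(\tfrac12x_i^{(1)}-\tfrac12v_{k,i},\;x_i^{(2)}\big)^T .
\]
Sharing the first entry averages the two measurement noises and
gives $\MSD_i=\frac14+\frac18+1=\frac{11}8$. Sharing the second
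changes nothing and gives $\MSD_i=\frac32$. Under the sequential
scheme, the MSD alternates between these values forever.

\section{Conclusion}\label{sec:end}
Under the assumptions of \cite{V}, the PDKF is unbiased, but it
need not be mean-square stable, and the MSD expression printed
there is incorrect. When the MSD is bounded and the relevant
inverse exists, the steady state is given by \eqref{eq:stoch}
for stochastic selection and, phase by phase, by
\eqref{eq:main} for sequential selection. Both formulas, and the
existence of the limits, follow from the covariance identity
\eqref{eq:cov} and Lemma~\ref{lem}.

\end{document}
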